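# Warm Starts, Open Gaps: Provable Convergence of Iterative VQE at Any System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative warm starts train a variational quantum eigensolver along a discretized path of Hamiltonians. Existing guarantees either show that the loss is not flat near each warm start, or prove convergence by assuming that the ansatz contains a well-conditioned curve of optimal parameters. We prove that on a lattice the spectral gap alone is enough. We construct a shallow, Hamiltonian-independent ansatz for which warm-started energy minimization follows every uniformly gapped path of finite-range Hamiltonians that begins at a product ground state, in any dimension. Local observables are accurate to $O(\epsilon)$ at every site and every point of the path. The light cone has radius $\mathrm{polylog}(1/\epsilon)$ and training takes $\mathrm{poly}(1/\epsilon)$ steps, both independent of the number of qubits $n$. At fixed accuracy, the whole training uses $O(\log n)$ shots. Each step may be one normalized gradient update, or a move to any local minimum in the warm-start neighborhood. The gap can be weakened to a local stability condition, which gives a guarantee for tracking several branches through level crossings.

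## I. Introduction

The Variational Quantum Eigensolver (VQE) searches for a ground state by minimizing the energy of a parametrized circuit [1]. Deep circuits tend to have barren plateaus [2], while shallow ones can have many poor local minima [3]. One remedy is to deform a solvable Hamiltonian into the target in small steps, starting each optimization from the previous solution [4, 5].

Puig, Casas, Cervera-Lierta, Holmes and Pérez-Salinas [6] recently analyzed this strategy. They lower-bound the loss variance around each warm start, provided that the gap is open and the previous optimization succeeded. Their simulations suggest a much stronger statement: training converges as long as the gap stays open. They also ask whether tracking several states gives provable guarantees at level crossings.

A variance bound cannot establish convergence. It does not show that the available directions lead to the ground state, or that errors stay small as the steps accumulate.

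In this work we prove convergence for lattice Hamiltonians with a constant gap. We make no assumption on the loss landscape, and we do not require weak coupling, frustration-freeness or translation invariance. The ansatz depends only on the lattice, the interaction range, a lower bound on the gap and the target accuracy. Everything else is learned from measured energy gradients.

## II. Preliminaries

### A. Variational Quantum Eigensolver on a lattice

We place $n$ qubits on a finite set $\Lambda\subset\mathbb Z^D$ with the $\ell^\infty$ distance. We write $B(u,r)$ for a ball in $\Lambda$ and $Y^{+r}$ for the $r$-neighborhood of a set $Y$. The path is

$$H(x)=\sum_{u\in\Lambda}h_u(x),\qquad x\in[0,1].$$

Each $h_u$ is Hermitian, continuously differentiable and supported in $B(u,r_H)$, with $\|h_u\|,\|\partial_xh_u\|\le1$. Periodic boundaries are included by folding the lattice, which doubles $r_H$. The loss is

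$$\mathcal L(\theta,x)=\langle\psi(\theta)|H(x)|\psi(\theta)\rangle,\qquad \psi(\theta)=U(\theta)|0\rangle,$$

where $|0\rangle$ is the all-zero state. Any other known product state reduces to this one by a change of local bases.

We denote by $\mathrm{dist}_Y(\phi,\phi')$ the trace distance between the reduced states on $Y$. A unitary $Z$ has *spread* $\ell$ if $ZaZ^\dagger$ and $Z^\dagger aZ$ are supported in $Y^{+\ell}$ whenever $a$ is supported in $Y$.

### B. The ansatz

The circuit has two parts,

$$U(\theta)=V\,C(y),\qquad\theta=(V,y).$$

The *driver* $V$ carries the large motion of the state. The *corrector* $C(y)$ stays near the identity and removes errors. Fix an accuracy $\epsilon$ and a constant $C_0\ge1$, and set

$$m=3D+6,\qquad \xi=\epsilon^{m+1}.$$

**Driver.** For $j\ge1$ define

$$r_j=2^{(D+4)j},\qquad a_j=5C_0e^{-(3/2)^j},\qquad \omega_j=(2r_j)^Da_j,$$

$$K=\Big\lceil4^{D+1}\sup_j\frac{\omega_ja_j}{a_{j+1}}\Big\rceil.\tag{1}$$

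Both $K$ and $\sup_j\omega_j$ are finite and independent of $\epsilon$ and $n$. Let $J$ be the least integer with $(3/2)^J\ge\ln(1/\xi)$.

A *brick layer* $V_j$ of scale $j$ consists of $2^D$ successive tilings by cubes of side $2r_j$, shifted by the vectors in $\{0,r_j\}^D$. Each tile carries an arbitrary trainable unitary on its qubits. A *block* is a product $V_1V_2\cdots V_J$, so the coarsest scale acts first. The driver applies $K$ blocks in succession. It has spread $\ell_0=2^{D+2}Kr_J$.

**Corrector.** This is a local unitary coupled-cluster circuit. Set $s_0=2\ell_0$ and, for $i=1,\dots,m$,

$$\rho_i=2s_{i-1},\qquad s_i=s_{i-1}+(2\rho_i+1)^{D+1}.$$

Fix an ordering of the sites. A *cluster* is a nonempty set $S\subset B(u,\rho_m)$, where $u=\min S$ is its *anchor*. Its *level* is the least $i$ with $S\subset B(u,\rho_i)$. Let $|S\rangle$ be the basis state with ones exactly on $S$.

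Each cluster has a complex parameter $y_S$. We write $y_u$ for the vector of parameters with anchor $u$, and $y_{u,i}$ for its part of level $i$. Define

$$T_{u,i}(y)=\sum_{S:\ \text{anchor }u,\ \text{level }i}y_S\,|S\rangle\langle0|_{B(u,\rho_i)}-\text{h.c.},\qquad T(y)=\sum_{u,i}T_{u,i}(y).$$

Then $\|T_{u,i}(y)\|$ equals the Euclidean norm $|y_{u,i}|$, and $T(y)|0\rangle=\sum_Sy_S|S\rangle$.

The corrector is the product of the gates $e^{T_{u,i}(y)}$. They are ordered by level, and within a level by the residue class of $u$ modulo $2\rho_i+1$. Gates in one class have disjoint supports, so level $i$ has spread at most $s_i-s_{i-1}$.

The depth, spread and gate sizes of $U$ are all $\mathrm{polylog}(1/\epsilon)$. In two-qubit gates its depth is $\exp(\mathrm{polylog}(1/\epsilon))$, independent of $n$.

### C. Iterative methods

A *direction* $X$ for a driver gate $G$ is a Hermitian operator on its tile, measured in operator norm. Moving along it for time $t$ means $G\mapsto e^{-itX}G$. For a corrector gate, a direction is a vector with the Euclidean norm, and moving means $y_{u,i}\mapsto y_{u,i}+tX$.

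The gradient $\nabla_G\mathcal L$ is a real linear functional on directions, measured in the dual norm. Each gate has a speed limit $\omega_G$. It equals $\omega_j$ for a driver gate of scale $j$, and $\epsilon^2$ for a corrector gate.

**Definition 1 (Iterative training).** Let $N=K\lceil1/(\epsilon\xi)\rceil$ and $x_k=k/N$. Start with every gate equal to the identity. At step $k$, the *released* gates are those of the corrector and those of the blocks $p$ with $(p-1)/K\le x_{k-1}$. Obtain $\theta_k$ from $\theta_{k-1}$ by moving each released gate for time $1/N$ along a direction $X_G$ such that

$$\|X_G\|\le\omega_G,\qquad \nabla_G\mathcal L(X_G)\le-\omega_G\|\nabla_G\mathcal L\|+\xi.\tag{2}$$

The gradients are evaluated at $(\theta_{k-1},x_k)$. Stopping the motion at intermediate times defines a continuous curve $\theta(x)$ with $\theta(x_k)=\theta_k$.

The first inequality in (2) defines the warm-start neighborhood, which replaces the hypercube of Ref. [6]. The second asks that the step nearly minimize the linearized loss there. Blocks are released one at a time, as in layerwise learning [7], and keep training afterwards.

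## III. Main results

### A. Overview

Most warm-start guarantees concern variances or local convexity [6, 8, 9]. The closest convergence theorem is due to Žunkovič, Ballarin, Wright and Lubasch [10]. Besides the gap $\Delta$, they assume that a differentiable curve of parameters represents the ground states exactly, and that the quantum metric along this curve is at least some $\gamma>0$. For $M$ parameters they obtain

$$O\big(\|H\|^2M^3\|\partial_xH\|/(\gamma\Delta)^3\big)$$

updates. Their approximate version assumes a curve of variational optima with positive curvature.

That theorem allows nonlocal Hamiltonians and small gaps, but it leaves the landscape hypotheses to be verified. Even for constant $\gamma$ and $\Delta$, its bound grows at least as $n^6$ for an extensive path with $M\ge n$. For gapped lattice paths, we remove both hypotheses and the dependence on $n$.

Other convergence results use local surjectivity onto the full unitary group, or gradients on that group [11, 12]. Ref. [13] treats real-time evolution projected onto a variational manifold.

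It is known that good shallow circuits *exist* in our setting, by quasi-adiabatic continuation [14–16]. Local accuracy independent of the volume is also known for adiabatic evolution [17] and counterdiabatic driving [18]. Our contribution is that local energy minimization *finds* such a circuit.

### B. Convergence along gapped paths

**Theorem 1 (The gap suffices).** *Fix $D$, $r_H$ and $\Delta>0$. There are constants $C_0$ and $\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and all $\Lambda$. Suppose that $H(x)$ has a unique ground state $g(x)$ with gap at least $\Delta$ for every $x$, and that $g(0)=|0\rangle$. Then every training run obeying Definition 1 satisfies*

$$\mathrm{dist}_Y\big(\psi(\theta(x)),\,g(x)\big)\le\epsilon\sqrt{|Y|}\qquad\text{for all }x\in[0,1],\ Y\subset\Lambda.\tag{3}$$

*The number of steps is $N=O(\epsilon^{-(3D+8)})$.*

In particular, the energy per site is within $O(\epsilon)$ of its minimum. The bound also holds between the training points $x_k$. The next result shows that condition (2) is easy to meet.

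**Proposition 1 (Optimizers and shots).** *For small $\epsilon$, each of the following gives a step satisfying (2).*

1. *Move to any local minimum of $\mathcal L(\cdot,x_k)$ restricted to the warm-start neighborhood.*
2. *Estimate each $\nabla_G\mathcal L$ to within $\xi/(2\omega_G)$, and let $X_G$ minimize the estimated functional over $\|X_G\|\le\omega_G$.*

*With probability at least $1-\nu$, all estimates for all $N$ steps can be obtained from $\exp(\mathrm{polylog}(1/\epsilon))\ln(2n/\nu)$ shots in total.*

The second option is explicit. If the estimated gradient of a driver gate is $X\mapsto\mathrm{Tr}(\Gamma X)$, one takes $X_G=-\omega_G\,\mathrm{sign}(\Gamma)$. For a corrector gate one takes a normalized gradient step.

Replacing $\epsilon$ by $\epsilon/\sqrt n$ gives global trace distance $\epsilon$. This takes $\mathrm{poly}(n/\epsilon)$ steps, with quasi-polynomial total cost.

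The proof has three parts.

1. *The driver can keep up.* A freshly released block can generate the motion of the ground state for a path length $1/K$, whatever the optimizer has done to it. Errors made at one scale are passed to the next and shrink doubly exponentially (Appendix B).
2. *The corrector sees every error.* If the driver output is locally close to the ground state, the loss is strongly convex in $y$ near zero. Some value of $y$ is accurate to order $\xi$ (Appendix C).
3. *Errors cannot concentrate.* A small excess energy per site does not exclude large errors in a few places. We therefore control a spatially weighted energy around every site. The corrector removes weighted energy faster than it can flow in (Appendix D).

### C. Training through level crossings

The proof uses the gap only through two consequences, which we now isolate. The second is a variant of the metastability condition of Yin, Surace and Lucas [19]. Write $A_u^{[r]}$ for the normalized partial trace of $A_u$ over the complement of $B(u,r)$.

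**Definition 2 (Stable branch).** A curve of unit vectors $g(x)$ is a stable branch of radius $R$ if the following hold for all $x$.

**(B1)** $\partial_xg=-iA(x)g$, where $A=\sum_uA_u$. The $A_u(x)$ are Hermitian and continuous, with $\|A_u\|\le C_0$ and $\|A_u-A_u^{[r]}\|\le C_0e^{-\sqrt r}$ for all integers $r\ge0$.

**(B2)** Every unitary $Q$ whose support has diameter at most $R$ satisfies

$$\langle g|Q^\dagger HQ-H|g\rangle\ge\Delta\big(1-|\langle g|Q|g\rangle|^2\big)-\xi^2.$$

A stable branch need not be a ground state, or even an exact eigenstate.

**Theorem 2 (Tracking a stable branch).** *Fix $D,r_H,\Delta,C_0$. There are constants $c$ and $\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and all $\Lambda$. If $g(x)$ is a stable branch of radius $R\ge\ln^c(1/\epsilon)$ with $g(0)=|0\rangle$, then every training run obeying Definition 1 satisfies (3).*

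Training therefore stays on a stable branch even after another branch has dropped below it. Running it on several branches gives the following guarantee.

**Corollary 1 (Multi-state tracking).** *Suppose that $q$ stable branches of this radius start from known product states. Suppose also that, at each $x$, one of them has energy within $\epsilon n$ of the ground energy. Then at each $x$ the best of $q$ independent training runs has energy within $O(\epsilon n)$ of the ground energy, however often the branches cross.*

*Proof.* Apply Theorem 2 to each run with $Y=B(u,r_H)$, and sum over $u$. ∎

An elementary example is a long ferromagnetic Ising chain in a sufficiently weak longitudinal field, of order $1/R$, that changes sign. Both polarized states are stable branches, because flipping spins within a window of length $R$ creates a domain wall. The corollary does not cover transitions at which the local gap itself closes.

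## IV. Discussion

A constant gap is sufficient for warm-started VQE to converge on a lattice. The circuit depth and the number of steps do not grow with the system. The assumption in Ref. [6] that each previous optimization succeeded becomes a conclusion, as do the expressivity and curvature properties needed for convergence.

The result has three main limitations. First, it concerns the ansatz and operator-norm neighborhoods defined here, and does not cover arbitrary hardware-efficient circuits. Second, the constants and exponents are large, and the cost is quasi-polynomial in $1/\epsilon$. Third, local observables along these paths can be computed classically [16], so we claim no quantum speedup.

It remains open whether the cost can be made polynomial in $1/\epsilon$, and whether unconstrained gradient descent on Pauli angles has a similar guarantee. Extending the corrector to topologically ordered initial states is another natural problem.

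## Appendix A: Preliminaries

### 1. Spectral flow

We use one result from many-body theory [15, Proposition 2.4, Lemma 2.6, Corollary 2.8 and the estimate (3.11)]. Along a finite-range path with gap at least $\Delta$, the ground-state projector is transported by the generator $A=\sum_uA_u$, where

$$A_u(x)=-\int W_\Delta(t)\,e^{itH(x)}\,\partial_xh_u(x)\,e^{-itH(x)}\,dt$$

and $W_\Delta$ is a real integrable function. For large $r$, these operators satisfy $\|A_u-A_u^{[r]}\|\le Ce^{-c'r/\ln^2r}$. The constants depend only on $D,r_H,\Delta$.

With a suitable choice of phase, a unique gapped ground state therefore satisfies (B1) for some $C_0(D,r_H,\Delta)$. It satisfies (B2) for every $R$, since $H-E_0\ge\Delta(1-|g\rangle\langle g|)$. Hence **Theorem 1 follows from Theorem 2**, whose hypotheses we assume in Appendices A–D.

### 2. Conventions and elementary facts

We write $\tilde O(t)$ for a quantity bounded by $Ct\ln^C(1/\epsilon)$, where $C$ depends only on $D,r_H,\Delta,C_0$. It never depends on $n$. We take $\epsilon$ small enough that the finitely many inequalities of the form $\tilde O(\epsilon)\le\text{const}$ used below hold.

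An operator is *local* if its support has diameter $\tilde O(1)$. It is *located at* $u$ if its support lies within distance $\tilde O(1)$ of $u$. We apply (B2) only to local unitaries, and this determines the exponent $c$ in Theorem 2.

Let $\hat n_u=|1\rangle\langle1|_u$, $\Pi_Y=|0\rangle\langle0|_Y$ and $|y|_\infty=\max_u|y_u|$. Parameter spaces are treated as real vector spaces.

**(F1) Light cones.** All circuits below have spread $\tilde O(1)$, and each site meets $\tilde O(1)$ gates. A local operator $a$ conjugated by such circuits depends on only $\tilde O(1)$ nearby gates. Its derivatives in unit directions, up to third order, are $\tilde O(\|a\|)$.

Each gate affects $\tilde O(1)$ terms $h_u$, so the derivatives of $\mathcal L$ of orders one to three are $\tilde O(1)$. Moreover,

$$\nabla_G\langle a\rangle_{\psi(\theta)}(X)=\langle i[\tilde X,a]\rangle_{\psi(\theta)},$$

where $\tilde X$ is Hermitian and local with $\|\tilde X\|\le\|X\|$. It is the generator of the gate's motion, conjugated by the later gates.

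**(F2) Banded matrices.** A block matrix indexed by sites is *banded* if its blocks vanish beyond distance $\tilde O(1)$. By the Schur test, its norm is at most $\tilde O(1)$ times its largest block norm.

**(F3) Local distance.** If $U$ has spread $\ell$ and $\|\hat n_uU^\dagger\phi\|\le\delta$ for all $u$, then

$$\mathrm{dist}_Y(\phi,U|0\rangle)\le\delta\sqrt{|Y^{+\ell}|}.$$

Indeed, $U^\dagger\phi$ has weight at least $1-\delta^2|Y^{+\ell}|$ on $\Pi_{Y^{+\ell}}$, and trace distance is at most the square root of infidelity.

**(F4) Stationarity.** For local $a$, we have $\langle[a,H]\rangle_g=\tilde O(\xi)\|a\|$. It suffices to treat Hermitian $a$ of norm one. Taking $Q=e^{-ita}$ in (B2) gives $t\langle i[a,H]\rangle_g+\tilde O(t^2)\ge-\xi^2$. Now put $t=\pm\xi$.

## Appendix B: The driver

**Lemma 1.** *Suppose that the gates of a block satisfy $\|G-1\|\le\omega_j/K$ at every scale $j$. Then for each $x$ there are directions $\hat X_G$ with $\|\hat X_G\|\le\omega_G$ such that moving all gates along them multiplies the block on the left at rate $-i\hat A$, where*

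$$\|[\hat A-A(x),a]\|=\tilde O(\xi)\|a\|\quad\text{for every local }a.\tag{4}$$

*The directions at scale $j$ are continuous functions of $x$ and of the gates at scales below $j$. Their norm bound uses the hypothesis only at those scales.*

*Proof.* Put $L_j=V_1\cdots V_{j-1}$, with $L_1=1$. The layer $V_j$ has spread $2^{D+1}r_j=r_{j+1}/8$, so $L_{j+1}$ has spread $r_{j+1}/4$.

Moving a gate of scale $j$ along $X$ contributes $L_jPXP^\dagger L_j^\dagger$ to $\hat A$. Here $P$ is the product of the tilings of $V_j$ that act after that gate.

Split $A_u$ into the pieces

$$A_{u,1}=A_u^{[r_1/4]},\qquad A_{u,j+1}=A_u^{[r_{j+1}/4]}-A_u^{[r_j/4]}.$$

Since $\sqrt{r_j/4}\ge(3/2)^{j+1}$, (B1) gives $\|A_{u,1}\|\le a_1$ and $\|A_{u,j+1}\|\le a_{j+1}/2$.

We construct Hermitian operators $O_{u,j}$ supported in $B(u,r_j/2)$, with $\|O_{u,j}\|\le a_j$. Start from $O_{u,1}=A_{u,1}$. The ball $B(u,r_j/2)$ lies in some tile of scale $j$. Assign $O_{u,j}$ to one such tile, fixed in advance, and let $P$ be the corresponding product of later tilings. Define

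$$O_{u,j+1}=V_j^\dagger\big(O_{u,j}-PO_{u,j}P^\dagger\big)V_j+L_{j+1}^\dagger A_{u,j+1}L_{j+1}.\tag{5}$$

The first term is supported within distance $r_j/2+r_{j+1}/4$ of $u$, and the second within $r_{j+1}/2$. This gives the required support.

Each of the at most $2^D$ tilings in $P$ has at most $2^D$ gates that meet $B(u,r_j/2)$. The commutator product rule and (1) give

$$\|O_{u,j}-PO_{u,j}P^\dagger\|\le2\cdot4^D\,\frac{\omega_j}{K}\,a_j\le\frac{a_{j+1}}2.$$

Thus $\|O_{u,j+1}\|\le a_{j+1}$, which completes the induction.

Let $\hat X_G$ be the sum of the operators assigned to $G$. There are at most $(2r_j)^D$ of them, so $\|\hat X_G\|\le\omega_j$. Conjugate (5) by $L_{j+1}$ and sum over $j\le J$ and $u$. The sum telescopes, and with $r=r_{J+1}/4$ we get

$$A-\hat A=\sum_u\Big(A_u-A_u^{[r]}+L_{J+1}O_{u,J+1}L_{J+1}^\dagger\Big).$$

Each summand has norm $O(\xi)$, by the choice of $J$. Only $\tilde O(1)$ sites lie within distance $r_{J+1}$ of the support of $a$. A site at a larger distance $d$ contributes at most $2C_0e^{-\sqrt{d-1}}\|a\|$ to the commutator, and these contributions sum to $\tilde O(\xi)\|a\|$. This proves (4). ∎

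We use the lemma to define a *reference driver* $W(x)$, which appears only in the analysis. Start from $W(0)=1$. On the interval $[(p-1)/K,p/K]$, let the gates of block $p$ solve $\partial_xG=-i\hat X_GG$, and keep all other gates fixed.

Solved in order of increasing scale, these are linear equations with continuous coefficients. At each scale the speed bound gives $\|G-1\|\le\omega_j/K$, so Lemma 1 applies throughout. The later blocks equal the identity. Hence $\partial_xW=-iA^WW$, where $A^W$ satisfies (4).

Set $\tilde g(x)=W(x)|0\rangle$.

**Lemma 2.** *For local $a$, $\langle a\rangle_{\tilde g(x)}=\langle a\rangle_{g(x)}+\tilde O(\xi)\|a\|$. In particular, (F4) also holds for $\tilde g$.*

*Proof.* The operator $a(t)=W(t)W(x)^\dagger aW(x)W(t)^\dagger$ is local. The function $\langle a(t)\rangle_{g(t)}$ equals $\langle a\rangle_{\tilde g(x)}$ at $t=0$ and $\langle a\rangle_{g(x)}$ at $t=x$. Its derivative is $\langle i[A-A^W,a(t)]\rangle_{g(t)}=\tilde O(\xi)\|a\|$. ∎

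## Appendix C: The corrector

In this appendix we fix $x$ and an arbitrary driver $V$ satisfying

$$\max_u\|\hat n_uV^\dagger\tilde g\|\le\epsilon.\tag{6}$$

### 1. Removing a local error

The first lemma says that a short-range state locally close to $|0\rangle$ is, to first order, a cluster rotation of $|0\rangle$. No global overlap with $|0\rangle$ is needed.

**Lemma 3.** *Let $\phi=Z|0\rangle$, where $Z$ has spread $\ell=s_i$ for some $i<m$. Suppose that $\delta=\max_u\|\hat n_u\phi\|=\tilde O(\epsilon)$. Then there is a $z$, supported on levels at most $i+1$, such that $|z|_\infty\le\delta$ and*

$$\big\|\big(\hat n_w-[\hat n_w,T(z)]\big)\phi\big\|=\tilde O(\delta^2)\quad\text{for all }w\in\Lambda.$$

*Proof.* Call a nonempty set *small* if its diameter is at most $2\ell=\rho_{i+1}$. Small sets are clusters of level at most $i+1$. For a small $S$ with anchor $u$, put

$$\alpha_S=|0\rangle\langle S|_{B(u,2\ell)},\qquad z_S=\langle\alpha_S\rangle_\phi.$$

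Set all other entries of $z$ to zero. Summing over small sets with anchor $u$ gives

$$|z_u|^2\le\sum_S\|\alpha_S\phi\|^2\le\|\hat n_u\phi\|^2\le\delta^2.\tag{7}$$

Fix $w$ and let $\Omega=B(w,6\ell)$. Then $\|(1-\Pi_\Omega)\phi\|=\tilde O(\delta)$. Decompose

$$\hat n_w\phi=\sum_{S\subset\Omega,\ S\ni w}|S\rangle\langle S|_\Omega\,\phi.$$

If $|v-v'|>2\ell$, then $\langle\hat n_v\hat n_{v'}\rangle_\phi=\langle\hat n_v\rangle_\phi\langle\hat n_{v'}\rangle_\phi\le\delta^4$. A union bound over pairs shows that the sets that are not small contribute a vector of norm $\tilde O(\delta^2)$.

Now let $S\ni w$ be small, with anchor $u$. Then $|S\rangle\langle S|_\Omega=\sigma_S\Pi_\Omega\alpha_S$, where $\sigma_S$ flips the qubits of $S$. Consider the projector

$$\Pi'=Z\,\Pi_{B(u,3\ell)}Z^\dagger.$$

It is supported in $\Omega$ and fixes $\phi$. Because $Z^\dagger\alpha_SZ$ is supported in $B(u,3\ell)$, it also satisfies $\Pi'\alpha_S\phi=z_S\phi$. Since $\Pi_\Omega$ has rank one on $\Omega$,

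$$\|\Pi_\Omega(1-\Pi')\|=\frac{\|(1-\Pi')\Pi_\Omega\phi\|}{\|\Pi_\Omega\phi\|}\le\frac{\|(1-\Pi_\Omega)\phi\|}{\|\Pi_\Omega\phi\|}=\tilde O(\delta).$$

It follows that

$$|S\rangle\langle S|_\Omega\,\phi=z_S\sigma_S\Pi_\Omega\phi+e_S,\qquad\|e_S\|\le\tilde O(\delta)\,\|\alpha_S\phi\|.$$

The vectors $e_S$ are mutually orthogonal, because they have different configurations on $\Omega$. Only $\tilde O(1)$ anchors occur, so (7) gives

$$\hat n_w\phi=\sum_{S\ni w}z_S\sigma_S\Pi_\Omega\phi+\tilde O(\delta^2).\tag{8}$$

Finally, $[\hat n_w,T(z)]$ is supported in $\Omega$ and has norm $\tilde O(\delta)$. Applied to $\Pi_\Omega\phi$, it gives exactly the sum in (8). Replacing $\Pi_\Omega\phi$ by $\phi$ costs $\tilde O(\delta^2)$. ∎

**Lemma 4.** *There is a $y^*$ with $|y^*|_\infty=\tilde O(\epsilon)$ and*

$$\max_u\|\hat n_uC(y^*)^\dagger V^\dagger\tilde g\|=\tilde O(\xi).$$

*Consequently, the expectation values of a local $a$ in $\psi(V,y^*)$, $\tilde g$ and $g$ agree to $\tilde O(\xi)\|a\|$.*

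*Proof.* We construct $y^{(i)}$, supported on levels at most $i$, such that $|y^{(i)}|_\infty=\tilde O(\epsilon)$ and

$$\delta_i:=\max_u\|\hat n_u\phi_i\|=\tilde O(\epsilon^{i+1}),\qquad\phi_i=C(y^{(i)})^\dagger V^\dagger W|0\rangle.$$

By (6) we can take $y^{(0)}=0$.

Given $y=y^{(i)}$ with $i<m$, the unitary that defines $\phi_i$ has spread $s_i$. Take $z$ from Lemma 3 and set $y^{(i+1)}=y+z$. Then $\|\hat n_w\phi_{i+1}\|=\|E(y,z)\phi_i\|$, where

$$E(y,z)=C(y)^\dagger C(y+z)\,\hat n_w\,C(y+z)^\dagger C(y).$$

We have $E(y,0)=\hat n_w$ for all $y$. The derivative of $E$ in the direction $z$ at $(0,0)$ is $-[\hat n_w,T(z)]$. By (F1),

$$E(y,z)=\hat n_w-[\hat n_w,T(z)]+\tilde O\big((|y|_\infty+|z|_\infty)|z|_\infty\big).$$

Lemma 3 now gives $\delta_{i+1}=\tilde O(\epsilon\delta_i)$. Since $m$ depends only on $D$, the vector $y^*=y^{(m)}$ has the required properties. The last statement follows from (F3) and Lemma 2. ∎

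### 2. Strong convexity

**Lemma 5.** *For $|y|_\infty=\tilde O(\epsilon)$, the Hessian $\mathsf H(y)$ of $\mathcal L$ with respect to $y$ is banded and satisfies $\Delta\le\mathsf H(y)\le\tilde O(1)$.*

*Proof.* Bandedness, the upper bound and the estimate $\|\mathsf H(y)-\mathsf H(0)\|=\tilde O(\epsilon)$ follow from (F1) and (F2).

Tile the lattice by cubes of side $\ell'$, and delete the blocks of $\mathsf H(0)$ that join different cubes. Average the result over all translates of the tiling. This multiplies block $(u,v)$ by a number between $1-D|u-v|/\ell'$ and $1$.

By (F2), the average differs from $\mathsf H(0)$ by $\tilde O(1)/\ell'$, with a numerator independent of $\ell'$. Fix $\ell'=\tilde O(1)$ so that this is at most $\Delta/2$. It remains to prove

$$z\cdot\mathsf H(0)z\ge2\Delta-\tilde O(\epsilon)\tag{9}$$

for Euclidean unit vectors $z$ whose anchors lie in one cube.

For such $z$, the unitary $Q(t)=VC(tz)V^\dagger$ is local. Its derivative at zero is $-i\Theta$, where $\Theta=iVT(z)V^\dagger$ is Hermitian. Thus

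$$1-|\langle Q(t)\rangle_g|^2=t^2\,\mathrm{Var}_g(\Theta)+\tilde O(|t|^3).$$

Let $\Phi$ be the second derivative of $Q(t)^\dagger HQ(t)$ at zero. It is local and has norm $\tilde O(1)$. Add the inequalities (B2) for $Q(\epsilon)$ and $Q(-\epsilon)$, so that the first-order terms cancel. Dividing by $\epsilon^2$ gives

$$\langle\Phi\rangle_g\ge2\Delta\,\mathrm{Var}_g(\Theta)-\tilde O(\epsilon).$$

By (6), (F3) and Lemma 2, replacing $g$ by $V|0\rangle$ changes each side by $\tilde O(\epsilon)$. The left side becomes $z\cdot\mathsf H(0)z$. The variance becomes $\|T(z)|0\rangle\|^2=1$. This proves (9). ∎

### 3. The gradient controls the error

For a site $o$, define the slowly varying weight

$$\kappa(u)=e^{-\epsilon^3|u-o|}.$$

Since $\sum_u\kappa(u)=O(\epsilon^{-3D})$, our choice of $m$ gives

$$\xi\sum_u\kappa(u)=O(\epsilon^7).\tag{10}$$

Also, $\kappa(u)/\kappa(v)=1+\tilde O(\epsilon^3)$ whenever $|u-v|=\tilde O(1)$. Let $\Gamma_u(y)$ be the gradient of $\mathcal L$ with respect to $y_u$.

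**Lemma 6.** *If $|y|_\infty=\tilde O(\epsilon)$, then*

$$\sum_u\kappa(u)|y_u-y^*_u|\le\tilde O(1)\sum_u\kappa(u)|\Gamma_u(y)|+\tilde O(\epsilon^7).$$

*Proof.* By (F1), Lemma 4 and (F4), $|\Gamma_u(y^*)|=\tilde O(\xi)$. Let $\bar{\mathsf H}$ be the average Hessian on the segment from $y^*$ to $y$. Then

$$y-y^*=\bar{\mathsf H}^{-1}\big(\Gamma(y)-\Gamma(y^*)\big).$$

By Lemma 5, $\bar{\mathsf H}$ has bandwidth $\beta=\tilde O(1)$ and spectrum in $[\Delta,\lambda]$, with $\lambda=\tilde O(1)$. We use the standard decay argument for inverses of band matrices [20]. In the series

$$\bar{\mathsf H}^{-1}=\lambda^{-1}\sum_{p\ge0}(1-\bar{\mathsf H}/\lambda)^p,$$

only terms with $p\ge|u-v|/\beta$ contribute to block $(u,v)$. Hence

$$\|(\bar{\mathsf H}^{-1})_{uv}\|\le\Delta^{-1}e^{-\Delta|u-v|/(\lambda\beta)}.$$

For small $\epsilon$ we have $\epsilon^3\le\Delta/(2\lambda\beta)$, so $\sum_u\kappa(u)\|(\bar{\mathsf H}^{-1})_{uv}\|=\tilde O(\kappa(v))$. The claim follows from (10). ∎

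## Appendix D: Convergence of the iterative training

### 1. Local energy densities

We first rewrite $H$ using terms that annihilate $\tilde g$, so that local energies are quadratic in the error. Decompositions of this kind appear in Refs. [19, 21].

**Lemma 7.** *There are Hermitian operators $d_u(x)$, located at $u$ and of norm $\tilde O(1)$, that are continuous and piecewise continuously differentiable in $x$ and satisfy:*

1. *$d_u\tilde g=0$.*
2. *Up to a multiple of the identity, $H-\sum_ud_u=\sum_uq_u$, where $q_u$ is located at $u$ and $\|q_u\|=\tilde O(\xi)$.*
3. *The Hermitian operator $f_u=\partial_xd_u+i[A^W,d_u]$ is located at $u$, has norm $\tilde O(1)$, and satisfies $f_u\tilde g=0$.*

*Proof.* The operator $b_u=W^\dagger h_uW$ is supported in $B(u,\ell_1)$, where $\ell_1=\ell_0+r_H$. The gates of $W$ move at bounded speed, so $\|\partial_xb_u\|=\tilde O(1)$.

For a vector $\chi=\sum_S\chi_S|S\rangle$ supported on sets of diameter at most $2\ell_1$, define the linear map

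$$\mathcal C(\chi)=\sum_w|\chi_w\rangle\langle0|_{B(w,2\ell_1)},\qquad |\chi_w\rangle=\sum_{S\ne\emptyset,\ \min S=w}\chi_S|S\rangle.$$

Put

$$d_u'=b_u-\langle0|b_u|0\rangle-\mathcal C(b_u|0\rangle)-\mathcal C(b_u|0\rangle)^\dagger,\qquad d_u=Wd_u'W^\dagger.$$

Then $d_u'|0\rangle=0$ for all $x$, and $f_u=W(\partial_xd_u')W^\dagger$. This proves statements 1 and 3.

For statement 2, let $\chi=W^\dagger HW|0\rangle$. By linearity, $\sum_u(b_u-d_u')$ equals a constant plus $\mathcal C(\chi)+\mathcal C(\chi)^\dagger$. The local operator $a=|0\rangle\langle\chi_w|_{B(w,2\ell_1)}$ annihilates $|0\rangle$. Lemma 2 therefore gives

$$\|\chi_w\|^2=\langle0|[a,W^\dagger HW]|0\rangle=\langle[WaW^\dagger,H]\rangle_{\tilde g}=\tilde O(\xi)\|\chi_w\|.$$

Thus $q_w=W(a+a^\dagger)W^\dagger$ has norm $\tilde O(\xi)$. ∎

### 2. Proof of Theorem 2

Let $\theta(x)=(V(x),y(x))$ be a training run. Let $X_G$ denote the current direction of gate $G$, which is zero if $G$ has not been released. The speed limit gives $|y(x)|_\infty=O(\epsilon^2)$.

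Within one step, each gradient changes by $\tilde O(1/N)\le\xi$. Hence every released gate satisfies

$$\nabla_G\mathcal L(X_G)\le-\omega_G\|\nabla_G\mathcal L\|+O(\xi),\tag{11}$$

with the gradients now evaluated at $(\theta(x),x)$.

For each site $o$, with its weight $\kappa$, define

$$F_o(\theta,x)=\sum_u\kappa(u)\,\langle d_u(x)\rangle_{\psi(\theta)}.$$

We show that the following two conditions hold along the whole run:

$$\max_u\|\hat n_uV^\dagger\tilde g\|\le\epsilon,\qquad\max_oF_o\le\epsilon^6.\tag{12}$$

Both left sides are continuous in $x$ and vanish at $x=0$. In Steps 1 and 2, we fix an $x$ at which (12) holds.

**Step 1: the weighted energies bound the local error.** Take $y^*$ from Lemma 4 and put $z=y-y^*$. We never differentiate $y^*$.

Let $\mu_u$ be the sum of $|z_v|$ over the $\tilde O(1)$ nearby anchors $v$ whose gates can affect $\langle d_u\rangle$ or $\langle f_u\rangle$. Let

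$$\Sigma=\sum_u\kappa(u)|z_u|,$$

so that $\sum_u\kappa(u)\mu_u=\tilde O(\Sigma)$.

Let $d$ stand for $d_u$ or $f_u$. Since $d$ is Hermitian and annihilates $\tilde g$, both $d$ and every commutator with $d$ have zero expectation in $\tilde g$. By Lemma 4 and (F1), $\langle d\rangle$ and its gradients with respect to all gates are $\tilde O(\xi)$ at $(V,y^*)$. Taylor expansion in $y$ then gives, at $(V,y)$,

$$\langle d\rangle=\tilde O(\mu_u^2+\xi),\qquad\|\nabla_G\langle d\rangle\|=\tilde O(\mu_u+\xi).\tag{13}$$

By statement 2 of Lemma 7 and the slow variation of $\kappa$, the Hessian of $F_o$ with respect to $y$ has blocks

$$\sqrt{\kappa(v)\kappa(v')}\,\big(\mathsf H_{vv'}+\tilde O(\epsilon^3)\big),$$

and the error matrix is banded. By Lemma 5 and (F2), this Hessian is at least $(\Delta/2)\,\mathrm{diag}(\kappa)$ on the segment from $y^*$ to $y$. Expanding about $y^*$ and using (10),

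$$F_o\ge\frac\Delta4\sum_v\kappa(v)|z_v|^2-\tilde O(\epsilon^7).$$

Since $\kappa(o)=1$ and $o$ is arbitrary, (12) gives $|z|_\infty=O(\epsilon^3)$.

Now use $\|\hat n_uU^\dagger\tilde g\|=\|U\hat n_uU^\dagger\tilde g\|$ together with (F1) and Lemma 4. Moving the corrector from $y^*$ to $y$, and then from $y$ to $0$, gives

$$\max_u\|\hat n_uU(\theta)^\dagger\tilde g\|=\tilde O(\epsilon^3),\qquad\max_u\|\hat n_uV^\dagger\tilde g\|=\tilde O(\epsilon^2).\tag{14}$$

**Step 2: the weighted energies barely grow.** Suppose that $x$ is not a grid point. The most recently released block has moved for time at most $1/K$, so Lemma 1 applies to it. All later blocks equal the identity.

Let $\hat X_G$ be the directions from Lemma 1 on that block, and zero on all other gates. Applying (4) to both $\hat A$ and $A^W$ gives

$$\langle\partial_xd_u\rangle+\sum_G\nabla_G\langle d_u\rangle(\hat X_G)=\langle\partial_xd_u+i[\hat A,d_u]\rangle=\langle f_u\rangle+\tilde O(\xi).$$

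Multiply by $\kappa(u)$ and sum over $u$. By (10), (13) and $|z|_\infty=O(\epsilon^3)$, the result is $\tilde O(\epsilon^3\Sigma+\epsilon^7)$. The total derivative along the run is therefore

$$\frac{dF_o}{dx}=\sum_G\nabla_GF_o(X_G-\hat X_G)+\tilde O(\epsilon^3\Sigma+\epsilon^7).\tag{15}$$

Let $\kappa_G$ be the weight of one site of $G$, chosen to be the anchor for a corrector gate. Statement 2 of Lemma 7 gives

$$\nabla_GF_o=\kappa_G\nabla_G\mathcal L+\sum_u(\kappa(u)-\kappa_G)\nabla_G\langle d_u\rangle+\tilde O(\kappa_G\xi).$$

Only sites $u$ within distance $\tilde O(1)$ of $G$ contribute. For these, $\kappa(u)-\kappa_G=\tilde O(\epsilon^3)\kappa(u)$. By (10) and (13), the norms of the last two terms sum over $G$ to $\tilde O(\epsilon^3\Sigma+\epsilon^7)$. The directions have bounded norms, so we may replace $\nabla_GF_o$ by $\kappa_G\nabla_G\mathcal L$ in (15).

There are three kinds of gate.

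- An unreleased gate has $X_G=\hat X_G=0$.
- For a released driver gate, (11) and $\|\hat X_G\|\le\omega_G$ give $\nabla_G\mathcal L(X_G-\hat X_G)\le O(\xi)$.
- For a corrector gate, $\hat X_G=0$, and (11) gives $\nabla_G\mathcal L(X_G)\le-\epsilon^2\|\nabla_G\mathcal L\|+O(\xi)$.

The gradient norms of the corrector gates anchored at $u$ sum to at least $|\Gamma_u|$. Using Lemma 6 to bound $\Sigma$, we obtain

$$\begin{aligned}\frac{dF_o}{dx}&\le-\epsilon^2\sum_u\kappa(u)|\Gamma_u|+\tilde O(\epsilon^3\Sigma+\epsilon^7)\\&\le-\big(\epsilon^2-\tilde O(\epsilon^3)\big)\sum_u\kappa(u)|\Gamma_u|+\tilde O(\epsilon^7)\\&\le\tilde O(\epsilon^7).\end{aligned}\tag{16}$$

**Step 3: conclusion.** Let $[0,\bar x]$ be the largest initial interval on which (12) holds. Integrating (16) gives $F_o\le\tilde O(\epsilon^7)<\epsilon^6$ at $\bar x$, for every $o$. By (14), the first inequality of (12) is also strict there. Continuity then forces $\bar x=1$.

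Thus (14) holds for all $x$. Applying Lemma 2 to the local projector $U\hat n_uU^\dagger$ gives

$$\|\hat n_uU(\theta)^\dagger g\|^2=\tilde O(\epsilon^6+\xi)=\tilde O(\epsilon^6).$$

By (F3), for every $Y\subset\Lambda$,

$$\mathrm{dist}_Y(\psi(\theta),g)\le\tilde O(\epsilon^3)\sqrt{|Y|}\le\epsilon\sqrt{|Y|}.\qquad∎$$

## Appendix E: Optimizers and shot noise

We prove Proposition 1.

**Local minima.** Regard the loss after step $k$ as a function of the directions $(X_G)$, on the product of the balls $\|X_G\|\le\omega_G$. By (F1), its derivative with respect to $X_G$ is

$$\frac1N\Big(\nabla_G\mathcal L(\theta_{k-1},x_k)+\tilde O(1/N)\Big).$$

At a local minimum, this functional is nonnegative on $X'-X_G$ for every $X'$ in the ball. Choose $X'$ to minimize $\nabla_G\mathcal L$. This gives (2), with error $\tilde O(1/N)\le\xi$.

**Gradient steps.** If the estimated functional is within $\zeta$ of $\nabla_G\mathcal L$, its minimizer satisfies

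$$\nabla_G\mathcal L(X_G)\le-\omega_G\|\nabla_G\mathcal L\|+2\omega_G\zeta.$$

Taking $\zeta=\xi/(2\omega_G)$ gives (2).

**Shots.** Let $G$ act on $q=\tilde O(1)$ qubits. For a Pauli string $P$ on these qubits, insert $e^{-itP}$ directly after $G$. The derivative of the loss at $t=0$ equals the difference of its values at $t=\pi/4$ and $t=-\pi/4$.

These $4^q$ derivatives determine $\nabla_G\mathcal L$. The generator of a unit direction has Pauli coefficients of modulus at most one, so accuracy $4^{-q}\zeta$ in each derivative is enough. Only $\tilde O(1)$ terms $h_u$ contribute to each difference.

We therefore need $e^{\tilde O(1)}$ expectation values per site and per step, each to accuracy $e^{-\tilde O(1)}$. Each involves an insertion, a measured term and a light cone that lie in one ball of radius $\tilde O(1)$.

Greedy coloring divides these experiments into $e^{\tilde O(1)}$ groups, with disjoint balls inside each group. All experiments in a group can be run in the same circuit. Apply Hoeffding's inequality conditionally on the previous steps, and take a union bound over all experiments and all $N$ steps. With probability at least $1-\nu$, a total of $e^{\tilde O(1)}\ln(2n/\nu)$ shots gives every estimate to the required accuracy. ∎
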